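\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\spoiler}{\textsc{Spoiler}\xspace}
\newcommand{\duplicator}{\textsc{Duplicator}\xspace}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\err}{\operatorname{err}}
\renewcommand{\epsilon}{\varepsilon}

\title{Two-Buffer Simulation and Trace Inclusion\\ Have Computable Error Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inclusion of B\"uchi automata modulo trace equivalence is undecidable already
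for trace alphabets with two buffers, and so is simulation with two unbounded
buffers. We attach an error rate to each of these problems: the asymptotic
number of insertions and deletions per letter needed to match prefixes when
commutations are free. We show that, for two buffers and arbitrary B\"uchi
automata, both rates can be computed to any precision. One can also compute
finite capacities with which Duplicator comes as close as desired to her
optimum for unbounded buffers. The same holds for any number of disjoint
buffers if the first automaton is an interleaving product. The reason is that,
for each pair of strongly connected components, the worst case is approached on
periodic words. We show that this can fail for three buffers, and that for two
buffers it is undecidable whether the rates are exactly zero.
\end{abstract}

\section{Introduction}

Simulation games give sufficient conditions for language inclusion. \spoiler
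builds a run of an automaton $\cA$ step by step, and \duplicator has to build a
matching run of an automaton $\cB$ without knowing how he will continue. In
concurrent systems some actions commute, and matching should mean that the two
words describe the same Mazurkiewicz trace. The resulting inclusion problem is
undecidable \cite{Sak92}; see \cite{Kus26} for degrees of unsolvability on
infinite traces. Two groups of mutually commuting letters suffice for this,
which is the case of rational relations.

Hutagalung, Hundeshagen, Kuske, Lange and Lozes \cite{HHKLL16} proposed to
approximate trace inclusion by games in which \duplicator may keep \spoiler's
letters in several buffers. These games are decidable for finite capacities,
and one can try larger and larger ones. However, this test may run for ever on
positive instances, and its failure says nothing about the distance between the
two languages. Passing to the limit does not help, since the game with two
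unbounded buffers is undecidable \cite{HHKLL16b}. Bounded buffers have been
characterised topologically for restricted automata \cite{Hut21}, and a related
notion of bounded delay is complete for finite-valued transducers
\cite{FJLW16}. For arbitrary automata, undecidability rules out an exact
procedure.

This paper shows that, for two buffers, the hierarchy nevertheless gives an
approximation scheme with a computable error bound. We let \duplicator drop and
invent letters, and count how often she does so per letter played by \spoiler.
Her optimal rate with capacities $\kappa$ is $\val^\kappa(\cA,\cB)$. The
corresponding rate for inclusion, where the whole word is known in advance, is
$\dist(\cA,\cB)$. Both rates compare prefixes, so a backlog that grows linearly
is charged, too.

Without commutations, per-letter edit distances between regular languages were
studied by Benedikt, Puppis and Riveros \cite{BPR14}, who also treat a
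streaming version, and in \cite{FGW23,FM26}. For transducers, absolute edit
distances are computable in the functional \cite{AMS24} and the finite-valued
case \cite{MS26}, where inclusion is decidable as well. Uniformisation of
arbitrary rational relations remains undecidable up to a bounded number of
edits \cite{FJMS25}. Approximate equivalence is decidable even for context-free
languages if whole blocks can be moved at unit cost \cite{FMR10}, an operation
that is not available here. For independent uniformly random words, asymptotic
alignment costs are computable \cite{Ale94,BS22}. In our problem the contents
of the two buffers are chosen by an adversary, and $\cA$ can force them to be
correlated.

We prove the following.
\begin{itemize}
\item For every trace alphabet, the values of the bounded games converge to the
value $\val^\omega(\cA,\cB)$ of the game in which all buffers are unbounded. It
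equals $\dist(\cA,\cB)$ if one of the automata is strongly connected
(Thm.~\ref{thm:components}).
\item For two buffers, $\dist(\cA,\cB)$ and $\val^\omega(\cA,\cB)$ can be
computed to any precision, and so can capacities that achieve this precision
(Thm.~\ref{thm:main}). This is the main result. It also holds for any number of
disjoint buffers if $\cA$ is an interleaving product, and it has a version for
finite words if $\cB$ is strongly connected (Cor.~\ref{cor:finite}).
\item For two buffers it is undecidable whether these numbers are zero
(Thm.~\ref{thm:zero}). For three buffers, the periodic witnesses behind the
main result need not exist (Thm.~\ref{thm:three}). Computability for arbitrary
automata and three or more buffers is left open.
\end{itemize}

The approximation by periodic words is analogous to the Berger--Wang formula
for the joint spectral radius \cite{BW92}. Our proof borrows maximising
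measures from subadditive ergodic theory \cite{Sch98,SS00,Mor13} and the idea
of a limit shape from first-passage percolation \cite{Boi90}. Its central step
resamples a worst-case word block by block, in the manner of a relatively
independent joining. This removes cheap alignments between distant parts of the
word and keeps the word far from $\cB$.

\section{B\"uchi Automata, Traces and Edit Distance}

We write $[k]=\{1,\dots,k\}$. For a word $w$, let $w(x,y]$ be its factor at the
positions $x+1,\dots,y$, and let $w[n]=w(0,n]$. Notions for words are applied
to paths through their labels.

Throughout, $\cA$ and $\cB$ are nondeterministic B\"uchi automata (NBA) with one
initial state and nonempty languages, and $m$ is the number of states of $\cB$.
States that lie on no accepting run are discarded. A \emph{component} is a
maximal strongly connected set of states. It is \emph{accepting} if it contains
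a cycle through an accepting state. We write $S\le S'$ if the component $S'$ is
reachable from $S$.

A \emph{trace alphabet with $k$ buffers} is a tuple
$\sigma=(\Sigma_i)_{i\in[k]}$ of finite alphabets, which may overlap. Their
union is $\Sigma$, and $\sigma(a)=\{i\mid a\in\Sigma_i\}$. The projection
$\pi_i$ erases the letters outside $\Sigma_i$. We write $u\sim v$ if
$\pi_i(u)=\pi_i(v)$ for all $i$, and $[L]_\sigma$ for the closure of $L$ under
$\sim$.

The \emph{edit distance modulo $\sigma$} of two finite words is
\[
 d(u,v)=\min\{\,|u|-|s|+|v|-|t|\;:\;s\sim t\,\},
\]
where $s$ and $t$ range over the scattered subwords of $u$ and $v$,
respectively. We call the remaining letters of $u$ \emph{deleted} and those of
$v$ \emph{inserted}. Clearly $d(uu',vv')\le d(u,v)+d(u',v')$. If $s\sim t$, then
removing the $j$-th occurrence of a letter from both preserves equivalence.
Hence adding or removing one letter in $u$ or $v$ changes $d(u,v)$ by at most
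$1$. For infinite words and for automata put
\[
 \rho(u,v)=\limsup_{n\to\infty}\frac1n\min_j d(u[n],v[j]),
 \qquad
 \dist(\cA,\cB)=\sup_{u\in L(\cA)}\ \inf_{v\in L(\cB)}\rho(u,v).
\]

Let $S$ and $T$ be accepting components of $\cA$ and $\cB$. Define
\begin{align*}
 c_T(u)&=m+\min\{d(u,v)\mid v\text{ labels a path in }T\},\\
 M_n(S,T)&=\max\{c_T(u)\mid u\text{ labels a path of length $n$ in }S\}.
\end{align*}
Any two paths in $T$ can be joined by fewer than $m$ transitions, so
$c_T(uu')\le c_T(u)+c_T(u')$. Therefore $M_n$ is subadditive, and Fekete's lemma
gives
\[
 \gamma(S,T):=\lim_n M_n(S,T)/n=\inf_n M_n(S,T)/n\in[0,1].
\]
If $w$ labels a nonempty cycle in $S$, then similarly
$\gamma(w,T):=\lim_j c_T(w^j)/|w^j|$ exists, and
$\gamma(w,T)\le\gamma(S,T)$.

\section{Multi-Buffer Simulations with Errors}

Let $\kappa\colon[k]\to\mathbb N\cup\{\omega\}$ assign capacities to the
buffers. A configuration consists of a state of each automaton and a word
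$\beta$ of pending letters. Buffer $i$ holds $\pi_i(\beta)$. A play starts in
the initial states with $\beta$ empty. In each round, \spoiler takes a
transition of $\cA$ and appends its letter to $\beta$. Then \duplicator
performs a finite, possibly empty, sequence of the following steps.
\begin{enumerate}
\item She \emph{reads} $a$: she takes an $a$-transition and removes from
$\beta$ an occurrence of $a$ that is not preceded by any letter sharing a buffer
with $a$.
\item She \emph{drops} a letter: she removes any one occurrence from $\beta$.
\item She \emph{invents} a letter: she takes any transition and leaves $\beta$
unchanged.
\end{enumerate}
At the end of the round, $|\pi_i(\beta)|\le\kappa(i)$ must hold for all $i$.

Let $\err_n$ be the number of letters dropped or invented in the first $n$
rounds plus the number pending after round $n$. The \emph{cost} of a play is
$0$ if \spoiler's run is not accepting. It is $\infty$ if his run is accepting
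and hers is finite or not accepting. Otherwise it is $\limsup_n\err_n/n$. The
\emph{value} $\val^\kappa(\cA,\cB)$ is the infimum, over \duplicator's
strategies, of the supremum of the costs of the resulting plays. We write
$\val^n$ and $\val^\omega$ if all capacities are $n$ and $\omega$, respectively.

The game of \cite{HHKLL16} has only steps of the first kind. If \duplicator
wins it with finite capacities $\kappa$, then $\val^\kappa(\cA,\cB)=0$.

\begin{example}
Let $\sigma=(\{a,\#\},\{b,\#\})$, and take the two-state automata $\cA$ and
$\cB$ for $(a^*b^*\#)^\omega$ and $(b^*a^*\#)^\omega$. Their languages have the
same trace closure. Without errors, \spoiler wins for all finite capacities: he
plays $a$ until \duplicator reads one, and continues with $b\#^\omega$. With
errors, she can empty the buffers and invent one $\#$ after every $n$ rounds.
Thus $\val^n(\cA,\cB)\le1/n$.
\end{example}

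The letters that \duplicator reads leave each buffer in the order in which they
entered it. So if \spoiler plays $u$ and her word after $n$ rounds is $v_n$,
then
\begin{equation}\label{eq:sound}
 d(u[n],v_n)\le\err_n .
\end{equation}

\begin{lemma}\label{lem:strategies}
Let $S$ be an accepting component of $\cA$.
\begin{enumerate}
\item[(a)] Let $n\ge1$. Suppose \spoiler stays in $S$, and \duplicator starts in
an accepting component $T$ with empty buffers of capacity $n$. Then she can
stay in $T$, visit accepting states infinitely often, and ensure
$\limsup_N\err_N/N\le(M_n(S,T)+m)/n$.
\item[(b)] From every state of $S$ there is a path $u$ in $S$ that visits
accepting states infinitely often and satisfies
$\limsup_n c_T(u[n])/n\ge\gamma(S,T)$ for all accepting $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) She waits until the pending word $u$ has length $n$. She chooses a path $v$
in $T$ and subwords $s\sim t$ that attain $c_T(u)$. By inventing at most $2m$
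letters she moves through an accepting state to the start of $v$. She drops the
letters outside $s$ and follows $v$, reading the letters of $t$ and inventing
the others. This empties the buffers with at most $c_T(u)+m$ errors, and she
repeats it.

(b) List the accepting components as $T_1,T_2,\dots$, each infinitely often. In
stage $j$, follow a connecting path of bounded length through an accepting
state, and then a path that attains $M_{n_j}(S,T_j)$. Choose $n_j$ at least $j$
times the length of everything before this last path. The prefix ending with
stage $j$ has length at most $n_j(1+1/j)$, and its $c_{T_j}$-value is at least
$n_j(\gamma(S,T_j)-1/j)$.
\end{proof}

Put $\gamma(S,T)=0$ if $S$ is not accepting, and $\gamma(S,T)=\infty$ if $S$ is
accepting and $T$ is not. Define, by recursion on $S$ and with
$\max\emptyset=0$,
\[
 V(S,T)=\min_{T'\ge T}\ \max\Bigl\{\gamma(S,T'),\ \max_{S'>S}V(S',T')\Bigr\}.
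\]
This is finite because every state of $\cB$ can reach an accepting component.
Let $V_0$ be the value of $V$ at the components of the initial states.

\begin{theorem}\label{thm:components}
For every trace alphabet, with $S$ and $T$ ranging over accepting components,
\[
 \dist(\cA,\cB)=\max_S\min_T\gamma(S,T),\qquad
 \val^\omega(\cA,\cB)=V_0,
\]
\[
 0\le\val^n(\cA,\cB)-\val^\omega(\cA,\cB)
 \le\max_{S,T}\Bigl(\frac{M_n(S,T)+m}{n}-\gamma(S,T)\Bigr).
\]
In particular, $\val^n$ converges to $\val^\omega$. Moreover
$\dist\le\val^\omega$, with equality if $\cA$ or $\cB$ is strongly connected.
\end{theorem}

\begin{proof}
An accepting run eventually stays in one accepting component, and the part
before changes $d$ only by a constant. Hence, in the formula for $\dist$,
Lemma~\ref{lem:strategies}(a) and \eqref{eq:sound} give ``$\le$'', and
Lemma~\ref{lem:strategies}(b) gives ``$\ge$''.

With capacities $n$, \duplicator plays as follows. At the start, and whenever
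\spoiler enters a new component $S$ while she is in $T$, she drops all pending
letters and invents a path to a component $T'$ attaining $V(S,T)$. If $S$ is
accepting then so is $T'$, and she follows Lemma~\ref{lem:strategies}(a).
Otherwise she drops every letter. The successive numbers $V(S,T)$ do not
increase, so the final pair of components has $\gamma(S,T')\le V_0$. Thus
$\val^n-V_0$ is at most the maximum in the statement.

Since $\val^\omega\le\val^n$, the claims on the values follow once we show
$\val^\omega\ge V_0$. Assume $V_0>0$ and fix a strategy of \duplicator. Suppose
the current components satisfy $V(S,T)\ge V_0$. Her moves preserve this, since
$V$ is monotone in $T$. Taking $T'=T$ in the definition of $V$, we see that
$V(S',T)\ge V_0$ for some $S'>S$, or that $\gamma(S,T)\ge V_0$. In the first
case \spoiler walks to $S'$. Otherwise $S$ is accepting, and he follows
Lemma~\ref{lem:strategies}(b) until she leaves $T$. Eventually the components
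no longer change. His run is then accepting. If hers is accepting, too, then
\eqref{eq:sound} shows that the play costs at least $\gamma(S,T)\ge V_0$.

Finally, \eqref{eq:sound} gives $\dist\le\val^\omega$. If $\cB$ is strongly
connected then $V_0=\max_S\gamma(S,\cB)$, and if $\cA$ is then
$V_0=\min_T\gamma(\cA,T)$.
\end{proof}

Equivalent infinite words can drift apart. If $a$ and $b$ commute, then
$(ab)^\omega\sim(aab)^\omega$, but $\rho((ab)^\omega,(aab)^\omega)=1/4$. This
effect disappears if $\cA$ is able to synchronise the buffers.

\begin{corollary}\label{cor:inclusion}
Suppose every accepting component of $\cA$ contains a transition whose letter
belongs to all $\Sigma_i$. If $L(\cA)\subseteq[L(\cB)]_\sigma$, then
$\dist(\cA,\cB)=0$.
\end{corollary}

\begin{proof}
Let $S$ be accepting, with such a letter $\#$. In the proof of
Lemma~\ref{lem:strategies}(b), let every connecting path use $\#$, and prepend
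a path from the initial state. The resulting word is equivalent to the label of
an accepting run of $\cB$, which ends in some component $T$. The prefixes of the
two words up to their $j$-th $\#$ are equivalent. So $c_T$ is bounded on these
prefixes, and hence on those ending with a stage. Thus $\gamma(S,T)=0$.
\end{proof}

\section{Computability}\label{sec:comp}

By Thm.~\ref{thm:components}, it suffices to compute the numbers $\gamma(S,T)$.
The quotients $M_n/n$ approximate them from above, so we need lower bounds. For
one buffer this is easy: we have $c_T(uu')\ge c_T(u)+c_T(u')-m$, so a bad word
stays bad when it is repeated. Commutations destroy this inequality. If $a$ and
$b$ commute and $T$ is a cycle labelled $ab$, then $c_T(a^n)$ and $c_T(b^n)$ are
at least $n$, whereas $c_T(a^nb^n)=m$.

We proceed in three steps.
\begin{enumerate}
\item We describe $c_T$ by shortest paths in a grid with one coordinate per
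buffer. This gives a finite certificate that a word stays bad under repetition.
\item We take a worst-case random path of $S$. If each buffer gets its own
independent copy, the costs in the grid approach a convex function. For
dependent copies they can only be smaller, up to lower-order terms.
\item For two buffers, we resample the path so that it behaves like two
independent copies away from the diagonal of the grid. This yields a
certificate.
\end{enumerate}

\noindent\textbf{Notation.} Fix accepting components $S$ and $T$, and write $c$,
$M_n$, $\gamma$ for $c_T$, $M_n(S,T)$, $\gamma(S,T)$. Vectors are ordered
componentwise, $\|\cdot\|$ is the $\ell_1$-norm, $\one=(1,\dots,1)$, and
$x_+=\max(x,0)$. The number $k$ is arbitrary unless stated otherwise.
\medskip

For a tuple $u=(u_1,\dots,u_k)$ of words, consider the following weighted graph.
Its nodes are the pairs $(z,q)$ with $q\in T$, $z\in\mathbb N^k$ and
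$z_i\le|u_i|$. We think of $z_i$ as the position of a head on $u_i$. There are
three kinds of edges.
\begin{itemize}
\item An \emph{invention} follows a transition in $T$ and moves no head. It
costs $1$.
\item A \emph{skip} moves head $i$ over its next letter $a$ and keeps the state.
It costs $1/|\sigma(a)|$ if $a\in\Sigma_i$, and $0$ otherwise.
\item A \emph{private read} moves head $i$ over its next letter $a$, provided
$\sigma(a)=\{i\}$, and follows an $a$-transition in $T$. It costs $0$.
\end{itemize}
For $z\le z'$, let $D_u(z,z')$ be $m$ plus the least cost of a path from $z$ to
$z'$, with arbitrary states at both ends.

The \emph{grid} of a single word $w$ is the graph for $(w,\dots,w)$ with one more
kind of edge. Suppose position $p$ carries a letter $a$ with $|\sigma(a)|\ge2$,
and $z_i=p-1$ for all $i\in\sigma(a)$. Then a \emph{shared read} moves all these
heads to $p$ and follows an $a$-transition in $T$, at cost $0$. Define
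$C_w(z,z')$ like $D_u(z,z')$, but in this grid. Then $C_w\le D_{(w,\dots,w)}$.

\begin{lemma}\label{lem:grid}
Let $F$ be $C_w$ or $D_u$.
\begin{enumerate}
\item[(a)] $m\le F(z,z')\le m+\|z'-z\|$ and $F(z,z'')\le F(z,z')+F(z',z'')$.
\item[(b)] $|F(z,z')-F(y,y')|\le2(\|z-y\|+\|z'-y'\|)$.
\item[(c)] $C_w(x\one,y\one)=c(w(x,y])$ for integers $0\le x\le y\le|w|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the upper bound use skips only. For the last inequality join two paths
by fewer than $m$ inventions.

(b) Moving one face of the box $[z,z']$ outwards by one unit adds at most one
skip. Suppose a face in coordinate $i$ moves inwards by one unit. Exactly one
edge of a given path moves head $i$ over the removed position. If it is a skip,
omit it. If it is a read, replace it by an invention and by skips of the other
heads involved. The other edges remain available, since an edge depends only on
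the heads it moves. The cost grows by at most $2$. One box is turned into the
other by $\|z-y\|+\|z'-y'\|$ such changes, the outward ones first.

(c) A path from $x\one$ to $y\one$ follows a path $v$ in $T$. Each position of
$w(x,y]$, say with letter $a$, is either read by one edge or skipped by all
heads in $\sigma(a)$ at total cost $1$. The reads define subwords $s$ of
$w(x,y]$ and $t$ of $v$. Since head $i$ only moves forward, $\pi_i(s)=\pi_i(t)$.
The cost of the path is the number of deleted and inserted letters.

Conversely, given $v$ and subwords $s\sim t$, match the $j$-th $a$ of $t$ with
the $j$-th $a$ of $s$. Follow $v$, using inventions outside $t$. For a letter
$a$ of $t$, let the heads in $\sigma(a)$ skip up to the matched position and
read it. As $\pi_i(s)=\pi_i(t)$, head $i$ is needed at increasing positions.
Finally skip to $y\one$.
\end{proof}

Suppose $w$ consists of $r$ blocks of length $n$. Then its grid is covered by
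the \emph{cells} $\prod_i[(j_i-1)n,j_in]$ with $(j_1,\dots,j_k)\in[r]^k$. An
edge ending at $z$ lies in the cell with indices
$j_i=\max(1,\lceil z_i/n\rceil)$, and these indices never decrease along a path.
So every path splits into at most $kr$ \emph{pieces}, each inside one cell.

A \emph{certificate} is a triple $(w,\lambda,\epsilon)$, where $w$ labels a
nonempty cycle in $S$, $\lambda\in\mathbb R^k$, $\epsilon\ge0$, and
\[
 C_w(z,z')-m\ \ge\ \lambda\cdot(z'-z)-\epsilon|w|\qquad\text{for all }z\le z'.
\]
For rational $\lambda$ and $\epsilon$ this is decidable.

\begin{lemma}\label{lem:cert}
If $(w,\lambda,\epsilon)$ is a certificate, then
$\gamma\ge\gamma(w,T)\ge\lambda\cdot\one-k\epsilon$.
\end{lemma}

\begin{proof}
Divide $w^j$ into $j$ copies of $w$. Up to translation, each cell is a subgraph
of the grid of $w$. A cheapest path from $0$ to $j|w|\one$ has at most $kj$
pieces. Summing over them gives
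$c(w^j)\ge j|w|\,\lambda\cdot\one-kj\epsilon|w|$.
\end{proof}

We turn to the second step. The infinite sequences of consecutive transitions
in $S$ form a compact shift space. We use three standard facts \cite{Wal82}. Its
shift-invariant probability measures form a weakly compact convex set. The
extreme points of this set are the ergodic measures. Under an ergodic measure,
the frequency of each finite block converges to its probability, almost surely
and in mean. The next lemma is a case of the results in
\cite{Sch98,SS00,Mor13}. We include the short proof.

\begin{lemma}\label{lem:measure}
There is an ergodic measure $\mu$ such that a random path $X$ with law $\mu$
satisfies $\E\,c(X[n])\ge\gamma n$ for all $n$.
\end{lemma}

\begin{proof}
Extend a path attaining $M_N$ to an infinite path $x$ in $S$, and let $\mu_N$ be
the average of the point masses at the first $N$ shifts of $x$. For
$0\le j<n<N$, subadditivity gives
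\[
 M_N\le m+2n+\sum_{0\le t<N,\ t\equiv j\ (\mathrm{mod}\ n)}c(x(t,t+n]).
\]
Sum over $j$, divide by $N$, and let $N\to\infty$. Every weak limit point of the
$\mu_N$ is invariant, and we see that it satisfies the required inequalities.

On invariant measures, the function
$\nu\mapsto\lim_n\E_\nu c(X[n])/n=\inf_n\E_\nu c(X[n])/n$ is affine, upper
semicontinuous and at most $\gamma$. So the measures at which it equals $\gamma$
form a nonempty compact face. An extreme point of this face is ergodic.
\end{proof}

Fix this $\mu$, and from now on let $\mu_n$ denote the law of $X[n]$. For
independent paths $X^1,\dots,X^k$ with law $\mu$, put
\[
 f(\alpha)=\E\,D_{(X^1,\dots,X^k)}(0,\alpha)\quad(\alpha\in\mathbb N^k),
 \qquad
 g(\alpha)=\lim_{t\to\infty}f(\lfloor t\alpha\rfloor)/t
 \quad(\alpha\in\mathbb R_{\ge0}^k).
\]
By stationarity and Lemma~\ref{lem:grid}, $f$ is subadditive and $2$-Lipschitz.
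So the limit exists for integer $\alpha$ by Fekete's lemma, and for all $\alpha$
by scaling and approximation. The function $g$ is positively homogeneous,
subadditive, hence convex, and $2$-Lipschitz. It satisfies
$g(\alpha)\le\|\alpha\|$, and $g\le f$ on $\mathbb N^k$.

For a tuple $u$ of words of length $n$, we measure the deviations from $g$ by
\[
 \Delta^+(u)=\frac1n\max_{z\le z'}\bigl(D_u(z,z')-g(z'-z)\bigr)_+,\qquad
 \Delta^-(u)=\frac1n\max_{z\le z'}\bigl(g(z'-z)-D_u(z,z')\bigr)_+.
\]

\begin{lemma}\label{lem:shape}
For each $n$, let $U=(U^1,\dots,U^k)$ be a tuple of random paths, each with law
$\mu_n$.
\begin{enumerate}
\item[(a)] Whatever their joint law, $\E\,\Delta^+(U)\to0$ as $n\to\infty$.
\item[(b)] If they are independent, then also $\E\,\Delta^-(U)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $D_U$ and $g$ are Lipschitz. By passing to a finite net, it suffices to
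treat a single pair $z=\lfloor n\xi\rfloor$, $z'=\lfloor n\xi'\rfloor$, where
$\xi,\xi'$ are fixed rational vectors with $0\le\xi_i<\xi'_i<1$.

(a) Take $\delta>0$ with $\xi'_i+\delta<1$ for all $i$. Choose an integer
$\ell\ge1$ such that $\alpha=\ell(\xi'-\xi)$ is integral and
$f(\alpha)\le g(\alpha)+\delta\ell$. Put $J=\lfloor n/\ell\rfloor$ and
$H=\lfloor\delta n\rfloor$. For every $h\in\{0,\dots,H-1\}^k$,
Lemma~\ref{lem:grid} gives
\[
 D_U(z,z')\le\sum_{j=0}^{J-1}D_U\bigl(z+h+j\alpha,\ z+h+(j+1)\alpha\bigr)
 +4k\delta n+2k(\ell+2).
\]
Keep $U$ fixed and average over $h$. The $j$-th summand is a function of $k$
factors, the $i$-th of which has length $\alpha_i$ and depends only on $h_i$.
Let $\nu_{ij}$ be the distribution of this factor for uniform $h_i$. The average
of the summand is the integral of this function against
$\nu_{1j}\times\dots\times\nu_{kj}$. Its integral against
$\mu_{\alpha_1}\times\dots\times\mu_{\alpha_k}$ is $f(\alpha)$. So the average is
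at most
\[
 f(\alpha)+(m+\|\alpha\|)\sum_i\|\nu_{ij}-\mu_{\alpha_i}\|.
\]
Each term $\|\nu_{ij}-\mu_{\alpha_i}\|$ involves only $U^i$. Its expectation
does not depend on $j$ by stationarity, and tends to $0$ as $H\to\infty$ by
ergodicity. Since $Jf(\alpha)\le ng(\xi'-\xi)+\delta n$, we get
\[
 \limsup_n\frac1n\E\bigl(D_U(z,z')-g(z'-z)\bigr)_+\le(4k+1)\delta .
\]
Now let $\delta\to0$.

(b) Independence gives $\E\,D_U(z,z')=f(z'-z)\ge g(z'-z)$. So the expected
negative part of $D_U(z,z')-g(z'-z)$ is at most its expected positive part,
which is $o(n)$ by (a).
\end{proof}

Applying part (a) to $k$ equal paths, we obtain
\[
 \gamma n\le\E\,c(X[n])\le\E\,D_{(X,\dots,X)}(0,n\one)\le ng(\one)+o(n).
\]
Thus $\gamma\le g(\one)$. The convex homogeneous function $g$ has a supporting
linear function at the interior point $\one$. Lowering one of its coefficients
gives a vector $\lambda$, fixed from now on, with
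\begin{equation}\label{eq:lambda}
 \lambda\cdot\one=\gamma,\qquad
 \lambda\cdot\alpha\le g(\alpha)\quad\text{for all }\alpha\ge0 .
\end{equation}
In particular $\lambda_i\le1$. For $k=2$ this implies $|\lambda_i|\le1$, as
$\gamma\ge0$.

A typical path need not give a certificate for $\lambda$. Both heads read the
same word, so Lemma~\ref{lem:shape}(b) does not apply. Nor can we give the heads
independent words, since $S$ may tie the two projections together. The third
step resolves this conflict.

\begin{lemma}\label{lem:resample}
Let $k=2$, $r\ge2$ and $\delta=1/r$. For all sufficiently large $n$, there are
paths $W=X_1\cdots X_r$ and $Y=Y_1\cdots Y_r$ in $S$, with blocks of length $n$,
such that
\begin{enumerate}
\item[(i)] $c(X_i\cdots X_j)\ge\gamma(j-i+1)n-\delta n$ for all $i\le j$,
\item[(ii)] $\Delta^+(X_i,X_j)\le\delta$ and $\Delta^-(Y_i,Y_j)\le\delta$ for
all $i\ne j$,
\item[(iii)] $|C_{X_i}(z,z')-C_{Y_i}(z,z')|\le\delta n$ for all $i$ and all
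$z\le z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n\ge32r$. The \emph{type} of a path $x$ of length $n$ consists of its first
state, its last state, and the numbers $\lfloor 2C_x(z,z')/(\delta n)\rfloor$ for
all $z\le z'$ whose coordinates are multiples of $\lfloor\delta n/32\rfloor$. By
Lemma~\ref{lem:grid}(a), the number of types is bounded by some $K$ that does
not depend on $n$. By Lemma~\ref{lem:grid}(b), rounding the four coordinates of
$(z,z')$ down to such multiples changes $C_x$ by at most $\delta n/4$. So for
two paths of the same type, the functions $C$ differ by at most $\delta n$.

Draw $W$ from $\mu_{rn}$. Given $W$, draw $Y_1,\dots,Y_r$ independently, where
$Y_i$ has the law $\mu_n$ conditioned on having the type of $X_i$. Then $Y$ is a
path in $S$, and (iii) holds. Since $r$ is fixed, it remains to show that each
single inequality in (i) and (ii) holds with probability tending to $1$.

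We always have $c(X[N])\le M_N$, and $\E\,c(X[N])\ge\gamma N$. Hence
\[
 \E(\gamma N-c(X[N]))_+\le\E(c(X[N])-\gamma N)_+\le M_N-\gamma N=o(N).
\]
Markov's inequality and stationarity give (i). The first half of (ii) follows
from Lemma~\ref{lem:shape}(a).

For the second half, let $b_n$ be the probability that $\Delta^->\delta$ for two
independent samples of $\mu_n$. Then $b_n\to0$ by Lemma~\ref{lem:shape}(b). Fix
$\eta>0$, and call a type rare if its probability under $\mu_n$ is below $\eta$.
With probability at least $1-2K\eta$, neither $X_i$ nor $X_j$ has a rare type.
For each such $W$, the conditional law of $(Y_i,Y_j)$ has density at most
$\eta^{-2}$ with respect to $\mu_n\times\mu_n$. Thus
\[
 \Pr[\Delta^-(Y_i,Y_j)>\delta]\le2K\eta+b_n/\eta^2 .
\]
Let first $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:two}
If $k=2$, then for every $\epsilon>0$ there is a certificate
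$(w,\lambda,\epsilon)$.
\end{lemma}

\begin{proof}
Choose $r\ge\max(2,35/\epsilon)$, put $\delta=1/r$, and take $W$ and $Y$ from
Lemma~\ref{lem:resample} with $n\ge rm$ and $n\ge|S|$. Thus $m\le\delta n$. A
cell $(i,j)$ with $i\ne j$ contains no shared read. So, up to translation, $C_W$
agrees there with $D_{(X_i,X_j)}$. In the \emph{diagonal} cell $(i,i)$ it agrees
with $C_{X_i}$. The same holds for $Y$.

We first show that $Y$ is nearly as bad as $W$:
\begin{equation}\label{eq:transfer}
 C_W(z,z')\le C_Y(z,z')+6n\qquad\text{for all }z\le z'.
\end{equation}
Split a cheapest path in the grid of $Y$ into at most $2r$ pieces. The values of
$C_Y$ between the ends of the pieces sum to at most $C_Y(z,z')+2rm$. For each
piece, $C_W$ exceeds $C_Y$ by at most $2\delta n$. In a diagonal cell this is
(iii). In any other cell, (ii) gives $C_W\le g+\delta n\le C_Y+2\delta n$. Now
Lemma~\ref{lem:grid}(a) and $2rm+4r\delta n\le6n$ prove \eqref{eq:transfer}.

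Next, define the \emph{surplus} of a path from $z$ to $z'$ in the grid of $Y$ as
its cost minus $\lambda\cdot(z'-z)$. We claim that every path has surplus at
least $-23n$. Split it into at most $2r$ pieces. By (ii) and \eqref{eq:lambda},
a piece in a non-diagonal cell has surplus at least
$-\delta n-m\ge-2\delta n$. So any collection of such pieces has total surplus
at least $-4n$. If no piece is in a diagonal cell, we are done.

Otherwise, let $y$ be the start of the first such piece, in cell $(i,i)$, and
let $y'$ be the end of the last one, in cell $(j,j)$. Then $i\le j$, and $y$ and
$y'$ are within distance $2n$ of $(i-1)n\one$ and $jn\one$, respectively. By
\eqref{eq:transfer}, Lemma~\ref{lem:grid}(b,c) and (i), the part of the path
from $y$ to $y'$ costs at least
\begin{align*}
 C_Y(y,y')-m&\ \ge\ C_W(y,y')-6n-m\ \ge\ c(X_i\cdots X_j)-14n-m\\
 &\ \ge\ \gamma(j-i+1)n-15n\ \ge\ \lambda\cdot(y'-y)-19n .
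\end{align*}
The last step uses $\lambda\cdot\one=\gamma$ and $|\lambda_1|,|\lambda_2|\le1$.
All pieces before $y$ and after $y'$ are in non-diagonal cells. This proves the
claim.

Finally, extend $Y$ to a cycle $w$ by at most $n$ transitions. Given $z\le z'$ in
the grid of $w$, truncate their four coordinates at $rn$. This changes
$C_w(z,z')$ by at most $8n$ and $\lambda\cdot(z'-z)$ by at most $4n$. Hence
$C_w(z,z')-m\ge\lambda\cdot(z'-z)-35n$, and $35n\le\epsilon|w|$.
\end{proof}

Resampling is unnecessary if $\cA$ does not tie the buffers together. Let the
$\Sigma_i$ be pairwise disjoint. We call $\cA$ an \emph{interleaving product} if,
before useless states are discarded, its states are tuples of states of automata
$\cA_i$ over $\Sigma_i$, and a letter of $\Sigma_i$ acts on the $i$-th entry as
in $\cA_i$ and fixes the others. The accepting states are arbitrary. The
one-state automaton for $\Sigma^\omega$ is an example.

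\begin{lemma}\label{lem:product}
If the $\Sigma_i$ are pairwise disjoint and $\cA$ is an interleaving product,
then for every $\epsilon>0$ there is a certificate $(w,\lambda,\epsilon)$.
\end{lemma}

\begin{proof}
Draw $U^1,\dots,U^k$ independently from $\mu_n$. Build a word $u$ in $n$ stages.
In stage $p$, for $i=1,\dots,k$, append the $p$-th letter of $U^i$ if it belongs
to $\Sigma_i$. The component $S$ is a product of components of the $\cA_i$, and
$\pi_i(u)=\pi_i(U^i)$. So $u$ labels a path in $S$.

Let $\varphi(p)$ be the length of $u$ after $p$ stages. The frequencies of the
alphabets $\Sigma_i$ under $\mu$ sum to $1$. By ergodicity and
Lemma~\ref{lem:shape}(b), we can therefore choose outcomes with
$\max_p|\varphi(p)-p|=o(n)$ and $\Delta^-(U)=o(1)$. There are no shared reads,
and head $i$ skips letters outside $\Sigma_i$ for free. Applying $\varphi$
componentwise, we get
\[
 C_u(\varphi(z),\varphi(z'))=D_U(z,z')\ge\lambda\cdot(\varphi(z')-\varphi(z))-o(n)
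\]
uniformly in $z\le z'$. Consecutive values of $\varphi$ differ by at most $k$,
and $u$ extends to a cycle $w$ by at most $|S|$ letters. By
Lemma~\ref{lem:grid}(b), $(w,\lambda,\epsilon)$ is a certificate for large $n$.
\end{proof}

Together, these lemmas give the main result.

\begin{theorem}\label{thm:main}
Suppose that $\sigma$ has two buffers, or that its alphabets are pairwise
disjoint and $\cA$ is an interleaving product.
\begin{enumerate}
\item[(a)] For all accepting components $S$ and $T$,
\[
 \gamma(S,T)=\sup\{\gamma(w,T)\mid w\text{ labels a nonempty cycle in }S\}.
\]
\item[(b)] Given $\sigma$, $\cA$, $\cB$ and a rational $\eta>0$, one can compute
rationals within $\eta$ of $\dist(\cA,\cB)$ and of $\val^\omega(\cA,\cB)$, and a
capacity $n$ with $\val^n(\cA,\cB)\le\val^\omega(\cA,\cB)+\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:cert}, \ref{lem:two} and
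\ref{lem:product}, since $\lambda\cdot\one=\gamma$.

A certificate remains one if the entries of $\lambda$ are decreased. So rational
certificates give lower bounds arbitrarily close to $\gamma$. Search for a
number $n$ and, for each pair of accepting components, a rational certificate
$(w,\lambda',\epsilon)$ such that
\[
 \frac{M_n(S,T)+m}{n}-(\lambda'\cdot\one-k\epsilon)\le\eta .
\]
These conditions are decidable, and the search terminates. It encloses each
$\gamma(S,T)$ in a rational interval of length at most $\eta$. Taking minima and
maxima does not increase the error, so Thm.~\ref{thm:components} gives (b).
\end{proof}

The same argument applies to finite words. With two disjoint alphabets, the
following is a statement about rational relations. Here inclusion modulo
$\sigma$ always implies that the rate is zero.

\begin{corollary}\label{cor:finite}
Let $\sigma$ have two buffers. Given a finite automaton for an infinite language
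$K\subseteq\Sigma^*$ and a strongly connected finite automaton for a nonempty
language $L\subseteq\Sigma^*$, one can compute to any precision the number
\[
 \limsup_{u\in K,\ |u|\to\infty}\ \min_{v\in L}\,d(u,v)/|u| .
\]
\end{corollary}

\begin{proof}
Discard the useless states of the first automaton, and let $T$ be the second
one. The minimum of $d(u,v)$ over $L$ differs from $c_T(u)$ by a bounded amount.
Every word of $K$ consists of boundedly many single letters and labels of paths
within components. Conversely, every such label extends to a word of $K$ by
boundedly many letters. So the number is the maximum of $\gamma(S,T)$ over the
components $S$ that contain a cycle. The computation of $\gamma(S,T)$ made no
use of accepting states.
\end{proof}

\section{Undecidability and Incompleteness}

By Thm.~\ref{thm:main}, for two buffers the conditions $\dist(\cA,\cB)=0$ and
$\val^\omega(\cA,\cB)=0$ are in $\Pi^0_1$. They are not decidable, so the
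theorem cannot be strengthened to exact comparison with a threshold.

\begin{theorem}\label{thm:zero}
For $\sigma=(\{0,1,\#\},\{a,\#\})$, it is undecidable whether
$\dist(\cA,\cB)=0$, and whether $\val^\omega(\cA,\cB)=0$. This holds even if
$\cA$ is the one-state automaton for $\Sigma^\omega$ and $\cB$ is strongly
connected.
\end{theorem}

\begin{proof}
It is undecidable whether a given nonempty regular language
$K\subseteq\{0,1,a\}^*$ satisfies $[K]_\sigma=\{0,1,a\}^*$ \cite{Sak92}. Take an
automaton for $K$ without useless states. Add $\#$-transitions from its final
states to its initial state, and make all states accepting. The resulting NBA
$\cB$ is strongly connected, so both numbers equal $\gamma(\cA,\cB)$.

If $[K]_\sigma=\{0,1,a\}^*$, then $u\#$ is equivalent to a path label of $\cB$
for every $u\in\Sigma^*$. Hence $\gamma(\cA,\cB)=0$.

Otherwise take $u\in\{0,1,a\}^*\setminus[K]_\sigma$. Let $v$ label a path in
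$\cB$, and let $s\sim t$ attain $d((u\#)^j,v)$. The word $(u\#)^j$ has $j-1$
factors $\#u\#$, and a deletion damages at most two of them. Since $\#$ is in
both buffers, each undamaged one corresponds to a factor $\#u'\#$ of $t$ with
$u'\sim u$. As $u'\notin K$, the word $v$ must have an inserted letter inside
this factor. So $d((u\#)^j,v)\ge(j-1)/2$, and $\gamma(\cA,\cB)>0$.
\end{proof}

For two buffers and strongly connected $\cB$, Thm.~\ref{thm:main}(a) says that
$\dist(\cA,\cB)$ is approached on ultimately periodic words of $L(\cA)$. With
three buffers these words can miss the distance entirely.

\begin{theorem}\label{thm:three}
There are a trace alphabet with three disjoint buffers and strongly connected
NBA $\cA,\cB$ such that $\dist(\cA,\cB)>0$, although every ultimately periodic
$u\in L(\cA)$ has $\rho(u,v)=0$ for some $v\in L(\cB)$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be an alphabet with $2^{325}$ letters, let
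$\Sigma_i=\{a_i\mid a\in\Gamma\}$ for $i\in[3]$, and let $h$ be the morphism
with $h(a)=a_1a_2a_3$. Each automaton consists of loops at one initial and
accepting state. The loops of $\cA$ are the words $h(a)$. The loops of $\cB$ are
the words $a_ia_jb_lb'_l$ with $a,b,b'\in\Gamma$, $i<j$ and $\{i,j,l\}=[3]$. We
call $l$ the \emph{kind} of such a loop.

Let $x\in\Gamma^+$. With $|x|$ loops of kind $l$, the automaton $\cB$ can read
$xx$ on buffer $l$ and $x$ on the other two. Doing so for $l=1,2,3$ gives a word
equivalent to $h(x)^4$. This proves the claim on ultimately periodic words.

Now let $x\in\Gamma^n$ with $c_\cB(h(x))\le n/52$. Completing the first and last
loop of a path takes at most $6\le m$ letters. So some product $v$ of $P$ loops
has $e:=d(h(x),v)\le n/52$. Comparing lengths gives $n/2\le P\le n$. Fix subwords
attaining $e$. Their \emph{pattern} consists of the sequence of kinds, the
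inserted positions of $v$, and the deleted positions of $h(x)$. There are at
most $4^n2^{4n}2^{3n}=2^{9n}$ patterns. The pattern alone determines with which
position of $x$ each non-inserted letter of $v$ is matched, since the matching
preserves the order within each $\Sigma_i$.

Let $z^p_i$ be the last position of $x$ matched with a letter of $\Sigma_i$ in
the first $p$ loops, or $0$ if there is none. Call loop $p$ \emph{clean} if it
has no inserted letter and $\|z^p-z^{p-1}\|=4$. Every other loop contains an
insertion or passes over a deletion. So there are at most $e$ other loops, and
together they move $z$ by at most $5e$. Also $\|n\one-z^P\|\le e$. A clean loop
of kind $l$ adds $2$ to $z_l$ and $1$ to the other entries $z_i,z_j$. If
$z_i\ne z_j$, it forces two distinct positions of $x$ to carry the same letter.
Let $E$ be the number of clean loops that impose such an equation.

Consider $\Phi(z)=z_1+z_2+z_3-3\operatorname{median}(z)$. It is invariant under
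adding $\one$, and changes by at most $2$ if one entry changes by $1$. If
$z_i=z_j$, then $\Phi(z)=z_l-z_i$. So a clean loop that imposes no equation
increases $\Phi$ by $1$, and any other clean loop decreases it by at most $2$.
As $\Phi(0)=\Phi(n\one)=0$, we obtain
\[
 2e\ge\Phi(z^P)\ge(P-e-E)-2E-10e .
\]
Hence $3E\ge P-13e\ge n/4$.

Each position of $x$ occurs in at most three equations, so the equations involve
at least $2E/3$ positions. They group these into classes of size at least two.
Thus at least $E/3\ge n/36$ letters of $x$ are determined by the others and the
pattern. The number of possible words $x$ is therefore at most
$2^{9n}|\Gamma|^{n-n/36}<|\Gamma|^n$. Consequently $M_{3n}(\cA,\cB)>n/52$ for all
$n\ge1$, and $\dist(\cA,\cB)\ge1/156$.
\end{proof}

\section{Conclusion and Further Work}

For two buffers, the error rates of trace inclusion and of unbounded simulation
are computable, although both exact problems are undecidable. Bounded buffers
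provide the upper bounds and periodic words the lower bounds. Three questions
remain.

1. Are the rates computable for every trace alphabet? By Thm.~\ref{thm:three},
other witnesses would be needed. With three heads, two of them can be far apart
within one block while the third reads another block. The costs in such a cell
are controlled neither by the types of the blocks nor by
Lemma~\ref{lem:shape}.

2. The capacities in Thm.~\ref{thm:main} are found by a terminating search, and
the proof gives no explicit bound on them. It would be interesting to know how
fast they must grow as $\eta$ tends to $0$.

3. We have not treated games that mix bounded and unbounded buffers, such as the
one with capacities $(\omega,0)$ from \cite{HHKLL16}. There, \spoiler can react
to \duplicator's choices, and the value no longer reduces to the numbers
$\gamma(S,T)$ in the same way.

\end{document}
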